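\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsfonts,amsmath,amssymb,bm}

\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\simplex}{\Delta_{p-1}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Gnj}{\mathbb{G}_{n,j}}
\newcommand{\Pk}{\mathrm{P}}
\newcommand{\CFG}{\mathrm{CFG}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bw}{{\bm{w}}}
\newcommand{\by}{{\bm{y}}}
\numberwithin{equation}{section}

\begin{document}

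\begin{frontmatter}
\title{Nonparametric estimation of multivariate extreme-value copulas under the optimal strong mixing condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dependence structure of a max-stable random vector is encoded in its Pickands dependence function. The rank-based Pickands and CFG estimators of this function are known to obey a functional central limit theorem when the observations are independent, or strongly mixing at a geometric rate. The theorem is shown to hold, in every dimension and under the same smoothness assumption, as soon as the mixing coefficients satisfy $\sum_r \alpha(r)(\log r)^2<\infty$. This condition is exact. For every copula covered by the theorem, for either estimator, and for every mixing rate at which the series diverges, a stationary sequence is constructed on which the estimator is not even root-$n$ consistent. The proofs rest on a maximal inequality for strongly mixing sequences and on an integrated form of Stute's expansion of the empirical copula process.
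\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{s:intro}

Extreme-value copulas are the standard models for the dependence between maxima of several variables. Such maxima are usually recorded over time, and successive records need not be independent. In this paper we determine how much serial dependence, measured by the rate of strong mixing, the two classical rank-based estimators of an extreme-value copula can tolerate.

Let $\bm{X}_i=(X_{i,1},\ldots,X_{i,p})$, $i\in\mathbb{Z}$, be a strictly stationary sequence in dimension $p\ge2$, observed at times $1,\ldots,n$. The margins $F_1,\ldots,F_p$ of $\bm{X}_0$ are continuous and unknown. Its copula $C$ is an \emph{extreme-value copula}, that is,
\[
  C(\bu)=\exp\{-\ell(-\log u_1,\ldots,-\log u_p)\},\qquad
  \ell(\bm{x})=\int_{\simplex}\max_j(v_jx_j)\,H(\diff\bv),
\]
where $H$ is a measure on the unit simplex $\simplex=\{\bw\in[0,1]^p:\sum_jw_j=1\}$ under which each coordinate has integral one. The object to be estimated is the \emph{Pickands dependence function} $A$, the restriction of $\ell$ to $\simplex$. It is convex, it satisfies $1/p\le\max_jw_j\le A(\bw)\le1$, and
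\begin{equation}
\label{e:ray}
  C(e^{-s\bw})=e^{-sA(\bw)},\qquad\text{where } e^{-s\bw}=(e^{-sw_1},\ldots,e^{-sw_p}),\quad s>0.
\end{equation}
Serial dependence is measured by the \emph{strong mixing coefficients}
\[
  \alpha(r)=\sup\bigl\{|\Pr(B\cap B')-\Pr(B)\Pr(B')|:
  B\in\sigma(\bm{X}_i,i\le0),\ B'\in\sigma(\bm{X}_i,i\ge r)\bigr\}
\]
for $r\ge1$, with the convention $\alpha(0)=1$.

For known margins, the two estimators are due to \citet{Pickands81} and \citet{CFG97}; the second one, called the CFG estimator, was carried over to higher dimensions by \citet{ZWP08}. For independent observations and unknown margins, weak convergence of the rank-based versions was proved by \citet{GS09} for $p=2$ and by \citet[Theorem~1]{GdS12} for all $p$. The closest earlier result for time series is that of \citet[Theorem~2.2 and Section~3.2]{BBV17}. Keeping the smoothness assumption of \citet{GdS12}, they replace independence by $\alpha(r)=O(a^r)$ for some $a<1$. A different estimator, computed from block maxima of an absolutely regular series, is treated in \citet{BS14}. The empirical process itself has been studied under strong mixing by \citet{SY96} and \citet[Chapter~7]{Rio17}, among others, and in the recent preprint \emph{The Empirical Process of Strongly Mixing Data} (arXiv:2612.26461). No functional limit theorem for that process is used here.

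In Section~\ref{s:estim} we show that the theorem of \citet{GdS12} extends to all stationary sequences with
\begin{equation}
\label{e:M}
  \sum_{r=1}^\infty\alpha(r)\,(\log r)^2<\infty.
\end{equation}
In Section~\ref{s:opt} we show that no weaker condition on the rate will do, for any copula to which the theorem applies. Thus the rate $r^{-1}(\log r)^{-b}$ is sufficient if and only if $b>3$. In particular every rate $r^{-a}$ with $a>1$ is sufficient, whereas summability is not.

Condition~\eqref{e:M} is the one under which \citet{DMR94} obtain the central limit theorem for a single real variable with exponential tails. The difficulty is to estimate the margins and to take a supremum over the closed simplex at no further cost. Both estimators are integrals of the empirical copula process against infinite measures. Bounding the integrand in absolute value leads to a condition as in \citet[Proposition~3.1]{DM17}, which is stronger than \eqref{e:M}. The two tools that avoid this loss are presented in Section~\ref{s:empcop}. The proofs are collected in the Appendix.

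We use the following notation. The spaces $\ell^\infty(\simplex)$ and $\mathcal{C}(\simplex)$ of bounded and of continuous functions carry the supremum norm, and `$\dto$' denotes weak convergence as in \citet{VW96}. We write $C(D)$ for the mass that the copula gives to a Borel set $D$, and $\ind_D$ or $\ind(\cdot)$ for indicators. A rectangle is a product of $p$ subintervals of $[0,1]$. The letter $K$ denotes a finite constant that may change from line to line and depends only on $p$, $C$ and the mixing coefficients.

\section{Empirical copula processes}
\label{s:empcop}

The vectors $\bm{U}_i=(F_1(X_{i,1}),\ldots,F_p(X_{i,p}))$ have distribution $C$. Let $C_n$ be the empirical distribution function of $\bm{U}_1,\ldots,\bm{U}_n$, with margins $C_{n,j}$, and put
\[
  \Gn f=n^{-1/2}\sum_{i=1}^n\{f(\bm{U}_i)-\E f(\bm{U}_0)\}.
\]
We abbreviate $\Gn(D)=\Gn\ind_D$, $\Gn(\bu)=n^{1/2}\{C_n(\bu)-C(\bu)\}$ and $\Gnj(u)=n^{1/2}\{C_{n,j}(u)-u\}$. The normalized ranks and the empirical copula are
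\[
  \hat U_{i,j}=\frac1{n+1}\sum_{k=1}^n\ind(X_{k,j}\le X_{i,j}),\qquad
  \hat C_n(\bu)=\frac1n\sum_{i=1}^n\ind(\hat{\bm{U}}_i\le\bu).
\]
Almost surely, $\hat U_{i,j}=nC_{n,j}(U_{i,j})/(n+1)$. A time series with continuous margins may produce ties, and we do not exclude them. Define the remainder $R_n$ in the expansion of the empirical copula process $\mathbb{C}_n=n^{1/2}(\hat C_n-C)$ by
\begin{equation}
\label{e:stute}
  \mathbb{C}_n(\bu)=\Gn(\bu)-\sum_{j:\,0<u_j<1}\dot C_j(\bu)\,\Gnj(u_j)+R_n(\bu),
\end{equation}
where dots denote partial derivatives. Our smoothness assumption was introduced by \citet{Segers12} and is the one made in \citet{GdS12} and \citet{BBV17}.

\begin{assump}
\label{a:smooth}
Let $V_j=\{\bu\in[0,1]^p:0<u_j<1\}$. For all $i,j\in\{1,\ldots,p\}$:
\begin{itemize}
\item[(C1)] $C$ has a continuous partial derivative $\dot C_j$ on $V_j$;
\item[(C2)] $C$ has a continuous partial derivative $\ddot C_{ij}$ on $V_i\cap V_j$, and the function $\max\{u_i(1-u_i),u_j(1-u_j)\}\,|\ddot C_{ij}(\bu)|$ is bounded on that set.
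\end{itemize}
\end{assump}

Under (C1), for $\bw\in\simplex$ with $w_j>0$, homogeneity of $\ell$ gives
\begin{equation}
\label{e:Cdot}
  \dot C_j(e^{-s\bw})=\dot\ell_j(\bw)\,e^{-s\{A(\bw)-w_j\}},\qquad 0\le\dot\ell_j(\bw)\le1.
\end{equation}
The results of this section need only the following consequence of \eqref{e:M}:
\begin{equation}
\label{e:W}
  \sum_{r>n}\alpha(r)=o\bigl((\log n)^{-2}\bigr),\qquad n\to\infty.
\end{equation}
The room between the two conditions will be exploited in Section~\ref{s:opt}.

For a function $\Psi\ge0$ on $(0,1)^p$ and a class $\mathcal{F}$ with envelope $\Psi$, put
\begin{align*}
  \sigma(\Psi)&=\sup_{n\ge1}\ \sup_{|g|\le\Psi}\{\E(\Gn g)^2\}^{1/2},\\
  J(\mathcal{F},\Psi)&=\int_0^1\sup_\nu\bigl\{1+\log N\bigl(x\|\Psi\|_{L^2(\nu)},\mathcal{F},L^2(\nu)\bigr)\bigr\}^{1/2}\,\diff x.
\end{align*}
Here $N$ is the covering number and $\nu$ ranges over the finitely supported measures with $\|\Psi\|_{L^2(\nu)}>0$. For a VC-subgraph class, $J$ is bounded in terms of the VC index \citep[Theorem~2.6.7]{VW96}.

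\begin{proposition}
\label{p:max}
Assume \eqref{e:W}. Let $n\ge3$, $M\ge2$ and $\rho\in[1/n,1]$. Consider at most $M$ disjoint Borel sets whose union has $C$-measure at most $\rho$. Suppose that the functions in $\mathcal{F}$ and their envelope $\Psi$ are constant on each of these sets and vanish elsewhere, and that $\Psi\le M$. Then
\[
  \E\sup_{f\in\mathcal{F}}|\Gn f|\le K\biggl\{J(\mathcal{F},\Psi)\,\sigma(\Psi)+\frac1M+\frac{M^9\rho^{1/3}}{\log n}\biggr\}.
\]
\end{proposition}

What matters is that the leading term contains no factor growing with $M$. The proof compares the small block sums with Gaussian vectors. Each large block sum is replaced by an unbiased random vector with a single nonzero coordinate, an idea borrowed from Maurey's empirical method \citep{Pisier81}. This vector takes so few values that strong mixing suffices to treat the blocks as independent.

For independent data, $R_n$ tends to zero uniformly at a polynomial rate \citep{Stute84,Segers12}. The following statement takes the place of that result.

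\begin{proposition}
\label{p:stute}
Under Assumption~\ref{a:smooth} and \eqref{e:W}, both for $h(s)=1$ and for $h(s)=1/s$,
\[
  \sup_{\bw\in\simplex}\int_0^\infty|R_n(e^{-s\bw})|\,h(s)\,\diff s=o_{\Pr}(1),\qquad n\to\infty.
\]
\end{proposition}

\section{Nonparametric estimation of the dependence function}
\label{s:estim}

For $\bw\in\simplex$ and $\by\in(0,1)^p$, write $x_j=-\log y_j$ and $\xi_\bw(\by)=\min_{j:\,w_j>0}x_j/w_j$. By \eqref{e:ray}, the variable $\xi_\bw(\bm{U}_0)$ is exponential with mean $1/A(\bw)$. The Pickands and CFG estimators are the corresponding moment estimators,
\[
  \frac1{\hat A_n^{\Pk}(\bw)}=\frac1n\sum_{i=1}^n\xi_\bw(\hat{\bm{U}}_i),\qquad
  \log\hat A_n^{\CFG}(\bw)=-\gamma-\frac1n\sum_{i=1}^n\log\xi_\bw(\hat{\bm{U}}_i),
\]
where $\gamma$ is Euler's constant. Their limit laws involve the functions
\begin{align*}
  f^{\Pk}_{\bw,0}(\by)&=\xi_\bw(\by), &
  f^{\Pk}_{\bw,j}(\by)&=\int_0^{x_j/w_j}\dot C_j(e^{-s\bw})\,\diff s,\\
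  f^{\CFG}_{\bw,0}(\by)&=\log\xi_\bw(\by), &
  f^{\CFG}_{\bw,j}(\by)&=\int_{1/w_j}^{x_j/w_j}\dot C_j(e^{-s\bw})\,\frac{\diff s}{s},
\end{align*}
for $j\in\{1,\ldots,p\}$, with $f_{\bw,j}=0$ if $w_j=0$. A formula without superscript applies to both estimators. Put
\[
  \varphi_\bw=f_{\bw,0}-\sum_{j=1}^pf_{\bw,j}.
\]

\begin{theorem}
\label{t:main}
Suppose that Assumption~\ref{a:smooth} holds and that $\sum_{r\ge1}\alpha(r)(\log r)^2<\infty$. Then, uniformly in $\bw\in\simplex$,
\begin{align*}
  n^{1/2}\{\hat A_n^{\Pk}(\bw)-A(\bw)\}&=-A^2(\bw)\,\Gn\varphi^{\Pk}_\bw+o_{\Pr}(1),\\
  n^{1/2}\{\hat A_n^{\CFG}(\bw)-A(\bw)\}&=-A(\bw)\,\Gn\varphi^{\CFG}_\bw+o_{\Pr}(1).
\end{align*}
Moreover, in the space $\mathcal{C}(\simplex)$,
\[
  n^{1/2}(\hat A_n^{\Pk}-A)\dto-A^2\,\mathbb{B}^{\Pk},\qquad
  n^{1/2}(\hat A_n^{\CFG}-A)\dto-A\,\mathbb{B}^{\CFG},
\]
where $\mathbb{B}$ is a centred Gaussian process with continuous paths and
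\begin{equation}
\label{e:cov}
  \cov\{\mathbb{B}(\bw),\mathbb{B}(\bw')\}=\sum_{r\in\mathbb{Z}}\cov\{\varphi_\bw(\bm{U}_0),\varphi_{\bw'}(\bm{U}_r)\}.
\end{equation}
\end{theorem}

For independent observations only the term $r=0$ remains, and we recover Theorem~1 of \citet{GdS12}.

The modifications of the estimators discussed in that paper are covered as well. At a vertex $\bw$ of the simplex, $\varphi_\bw=0$, so that the endpoint corrections are $o_{\Pr}(n^{-1/2})$, even when there are ties. Further, suppose that either estimator is projected in $L^2(\simplex)$ onto the set of all Pickands dependence functions. By \citet[Theorem~1]{FGS08}, the standardized error then converges weakly in $L^2(\simplex)$ to the projection of the above limit onto the tangent cone of that set at $A$.

\section{Optimality of the mixing condition}
\label{s:opt}

Condition~\eqref{e:M} cannot be relaxed, even if strong mixing is replaced by absolute regularity. Recall that the coefficient $\beta(r)\ge\alpha(r)$ is the total variation distance between the joint law of $(\bm{X}_i)_{i\le0}$ and $(\bm{X}_i)_{i\ge r}$ and the product of their laws.

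\begin{theorem}
\label{t:opt}
Let $C$ be any extreme-value copula satisfying Assumption~\ref{a:smooth}, and let $\hat A_n$ be either of the two estimators. Let $(a_r)_{r\ge1}$ be a nonincreasing positive sequence with $\sum_ra_r(\log r)^2=\infty$. There is a strictly stationary sequence with $\bm{X}_0\sim C$ and $\beta(r)\le a_r$ for all $r\ge1$ such that, at $\bw=(1/2,1/2,0,\ldots,0)$,
\[
  n^{1/2}\,|\hat A_n(\bw)-A(\bw)|\to\infty\qquad\text{in probability.}
\]
\end{theorem}

Together, the two theorems give an equivalence. Fix $C$ as in Assumption~\ref{a:smooth} and a nonincreasing positive sequence $(a_r)$. Then $n^{1/2}(\hat A_n-A)$ converges weakly for every stationary sequence with copula $C$ and $\alpha(r)\le a_r$ if and only if $\sum_ra_r(\log r)^2<\infty$.

Counterexamples to the central limit theorem for sample means at the critical mixing rate are given in \citet{DMR94} and \citet{Bradley97}. Here the joint law of $\bm{X}_0$ is prescribed and the statistic is a nonlinear function of the ranks. We construct a sequence that still satisfies \eqref{e:W}, so that Proposition~\ref{p:stute} linearizes the estimator, but for which the linear term diverges.

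{\small
\begin{thebibliography}{99}
\bibitem[Berghaus et~al.(2017)]{BBV17} Berghaus, B., B\"ucher, A., Volgushev, S. (2017). Weak convergence of the empirical copula process with respect to weighted metrics. \emph{Bernoulli} 23, 743--772. arXiv:1411.5888.
\bibitem[Bradley(1997)]{Bradley97} Bradley, R.C. (1997). On quantiles and the central limit question for strongly mixing sequences. \emph{J. Theoret. Probab.} 10, 507--555.
\bibitem[B\"ucher and Segers(2014)]{BS14} B\"ucher, A., Segers, J. (2014). Extreme value copula estimation based on block maxima of a multivariate stationary time series. \emph{Extremes} 17, 495--528.
\bibitem[Cap\'era\`a et~al.(1997)]{CFG97} Cap\'era\`a, P., Foug\`eres, A.-L., Genest, C. (1997). A nonparametric estimation procedure for bivariate extreme value copulas. \emph{Biometrika} 84, 567--577.
\bibitem[Dedecker and Merlev\`ede(2017)]{DM17} Dedecker, J., Merlev\`ede, F. (2017). Behavior of the Wasserstein distance between the empirical and the marginal distributions of stationary $\alpha$-dependent sequences. \emph{Bernoulli} 23, 2083--2127. arXiv:1503.00113.
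\bibitem[Doukhan et~al.(1994)]{DMR94} Doukhan, P., Massart, P., Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.
\bibitem[Fils-Villetard et~al.(2008)]{FGS08} Fils-Villetard, A., Guillou, A., Segers, J. (2008). Projection estimators of Pickands dependence functions. \emph{Canad. J. Statist.} 36, 369--382.
\bibitem[Genest and Segers(2009)]{GS09} Genest, C., Segers, J. (2009). Rank-based inference for bivariate extreme-value copulas. \emph{Ann. Statist.} 37, 2990--3022.
\bibitem[Gudendorf and Segers(2012)]{GdS12} Gudendorf, G., Segers, J. (2012). Nonparametric estimation of multivariate extreme-value copulas. \emph{J. Statist. Plann. Inference} 142, 3073--3085. arXiv:1107.2410.
\bibitem[Pickands(1981)]{Pickands81} Pickands, J. (1981). Multivariate extreme value distributions. \emph{Bull. Inst. Internat. Statist.} 49, 859--878.
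\bibitem[Pisier(1981)]{Pisier81} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp.~5, \'Ecole Polytechnique.
\bibitem[Pisier(2012)]{Pisier12} Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.} 49, 237--323.
\bibitem[Rio(1993)]{Rio93} Rio, E. (1993). Covariance inequalities for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.
\bibitem[Rio(2017)]{Rio17} Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.
\bibitem[Segers(2012)]{Segers12} Segers, J. (2012). Asymptotics of empirical copula processes under non-restrictive smoothness assumptions. \emph{Bernoulli} 18, 764--782.
\bibitem[Shao and Yu(1996)]{SY96} Shao, Q.-M., Yu, H. (1996). Weak convergence for weighted empirical processes of dependent sequences. \emph{Ann. Probab.} 24, 2098--2127.
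\bibitem[Stute(1984)]{Stute84} Stute, W. (1984). The oscillation behavior of empirical processes: the multivariate case. \emph{Ann. Probab.} 12, 361--379.
\bibitem[van der Vaart and Wellner(1996)]{VW96} van der Vaart, A.W., Wellner, J.A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Zhang et~al.(2008)]{ZWP08} Zhang, D., Wells, M.T., Peng, L. (2008). Nonparametric estimation of the dependence function for a multivariate extreme value distribution. \emph{J. Multivariate Anal.} 99, 577--588.
\end{thebibliography}}

\appendix
\section{Proofs}

\subsection{Variance bounds}

If $Y$ and $Y'$ are functions of $(\bm{X}_i)_{i\le0}$ and of $(\bm{X}_i)_{i\ge r}$ respectively, then
\begin{equation}
\label{e:ibr}
  |\cov(Y,Y')|\le4\int_0^{\alpha(r)}Q_Y(t)\,Q_{Y'}(t)\,\diff t\le4\,\alpha(r)\,\|Y\|_\infty\|Y'\|_\infty,
\end{equation}
where $Q_Y(t)=\inf\{x\ge0:\Pr(|Y|>x)\le t\}$; see \citet{Rio93}. The bound in terms of supremum norms persists if $Y$ and $Y'$ also depend on two auxiliary variables, one each, that are independent of each other and of the data: integrate these out first. Writing $Q_\Psi$ for $Q_{\Psi(\bm{U}_0)}$, we obtain
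\begin{equation}
\label{e:sigma}
  \sigma(\Psi)^2\le8\sum_{r\ge0}\int_0^{\alpha(r)}Q_\Psi^2(t)\,\diff t,\qquad
  \sigma(\ind_D)^2\le8\sum_{r\ge0}\min\{\alpha(r),C(D)\}.
\end{equation}
Under \eqref{e:W} we therefore have $\sigma(1)<\infty$. By monotonicity, \eqref{e:W} also gives $\alpha(r)\le K/\{r(\log r)^2\}$ for $r\ge2$.

If finitely many functions $g_c$ satisfy $\sum_c|g_c|\le\Psi$, then averaging $\E\{\Gn(\sum_c\pm g_c)\}^2$ over all choices of signs shows that
\begin{equation}
\label{e:signs}
  \sum_c\E(\Gn g_c)^2\le\sigma(\Psi)^2.
\end{equation}
This device and its combination with dyadic decompositions are taken from \citet{Rio17}.

The \emph{cells} of a finite set $T\subset[0,1]$ are the intervals $(a,b]$ between consecutive points of $T$. A \emph{$T$-rectangle} is a rectangle whose sides are unions of cells. For an interval $I$, let $\Omega_j(T,I)$ be the maximum of $|\Gn(R)|$ over the $T$-rectangles $R$ whose $j$th side is contained in $I$.

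\begin{lemma}
\label{l:dyadic}
If $T$ has at most $2^d$ cells, then for every finite family of disjoint intervals $I$,
\[
  \E\sum_I\Omega_j(T,I)^2\le(2d+2)^{2p}\,\sigma(1)^2.
\]
\end{lemma}

\begin{proof}
Group the cells into dyadic blocks of $1,2,\ldots,2^d$ consecutive cells, adding empty cells if needed. A union of consecutive cells is a disjoint union of such blocks, at most two of each size. Hence a $T$-rectangle is a disjoint union of at most $(2d+2)^p$ products of blocks. By the Cauchy--Schwarz inequality, $\sum_I\Omega_j(T,I)^2\le(2d+2)^p\sum_R\Gn(R)^2$, the sum running over all products of blocks. These products form $(d+1)^p$ families of disjoint sets. Apply \eqref{e:signs} to each family. \qed
\end{proof}

We will also use that, for $D^-\subset D\subset D^+$,
\begin{equation}
\label{e:sandwich}
  |\Gn(D)|\le\max\{|\Gn(D^-)|,|\Gn(D^+)|\}+n^{1/2}\,C(D^+\setminus D^-).
\end{equation}

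\subsection{Proof of Proposition~\ref{p:max}}

Denote the sets by $D_c$, and the values of $f$ and $\Psi$ on $D_c$ by $f_c$ and $\Psi_c$. We may discard the sets that are empty or on which $\Psi$ vanishes. For a vector $z=(z_c)$, put
\[
  \|z\|=\sup_{f\in\mathcal{F}}\Bigl|\sum_c\frac{f_c}{\Psi_c}z_c\Bigr|\le|z|_1=\sum_c|z_c|.
\]
With $Y_i=(\Psi_c\{\ind_{D_c}(\bm{U}_i)-C(D_c)\})_c$, the quantity to be bounded is $\E\|n^{-1/2}\sum_{i=1}^nY_i\|$. Write $J=J(\mathcal{F},\Psi)$, $\sigma=\sigma(\Psi)\le KM$ and $\zeta=\rho^{1/2}/\log n$. Since $\rho^{1/2}\log(e/\rho)\le K\rho^{1/3}$, it suffices to prove the bound
\begin{equation}
\label{e:goal}
  K\{J\sigma+M^{-1}+M^9\zeta\log(e/\rho)\}.
\end{equation}
The expectation is at most $M\sigma\le KM^2$ in any case, so we may assume that $M\zeta\le1$.

\medskip\noindent\textit{1. Blocks.}
Let $q=\lceil(n/\rho)^{1/2}/\log n\rceil$. Then $2\le q\le n$ and $\log n\le K\log q$, whence
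\[
  q\rho\,n^{-1/2}\le2\zeta,\qquad n^{1/2}\alpha(q)\le K\zeta.
\]
Cut $\{1,\ldots,n\}$ into consecutive blocks of length $q$. The incomplete last block contributes at most $2qM\rho\,n^{-1/2}\le4M\zeta$. We treat the odd and the even complete blocks separately. Let $Z_1,\ldots,Z_m$, with $m\le n/q$, be the sums of $n^{-1/2}Y_i$ over the blocks of one parity. They are centred and identically distributed, and \eqref{e:ibr} with $r=q$ applies to functions of $(Z_1,\ldots,Z_{k-1})$ and of $Z_k$. By the definition of $\sigma$ and by \eqref{e:signs},
\begin{equation}
\label{e:Zvar}
  m\E\Bigl(\sum_cx_cZ_{k,c}\Bigr)^2\le\sigma^2\quad\text{if }\max_c|x_c|\le1,\qquad
  m\sum_c\E Z_{k,c}^2\le\sigma^2.
\end{equation}
Put $\Lambda=2qMn^{-1/2}$ and $\Lambda_0=2\rho\Lambda$. Then
\begin{equation}
\label{e:Lambda}
  |Z_k|_1\le\Lambda,\qquad\Lambda_0\le8M\zeta\le8,\qquad m(\Lambda+\Lambda_0)\,\alpha(q)\le KM\zeta.
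\end{equation}
The negative parts of the coordinates of $Z_k$ add up to at most $qn^{-1/2}\E\Psi(\bm{U}_0)\le\Lambda_0/4$. With $S_k=\sum_cZ_{k,c}$, we thus have $|Z_k|_1\le S_k+\Lambda_0/2$, and so
\begin{equation}
\label{e:positive}
  |Z_k|_1\le2S_k\qquad\text{whenever }|Z_k|_1>\Lambda_0.
\end{equation}
Write $Z_k=(Z_k'-\E Z_k')+(Z_k''-\E Z_k'')$, where $Z_k'=Z_k\ind(|Z_k|_1\le\Lambda_0)$ and $Z_k''=Z_k-Z_k'$.

\medskip\noindent\textit{2. Large block sums.}
Using a fresh uniform variable for each $k$, define $\tilde Z_k$ as follows. If $Z_k''=0$, put $\tilde Z_k=0$. Otherwise let $t_k$ be the number of the form $2^i\Lambda_0$, $i\ge1$, with $|Z_k|_1\le t_k<2|Z_k|_1$. With conditional probability $|Z_{k,c}|/t_k$, let $\tilde Z_k$ be $t_k\operatorname{sign}(Z_{k,c})$ times the $c$th unit vector. With the remaining probability, let it be zero. The conditional mean of $\tilde Z_k$ given the data is $Z_k''$, so by Jensen's inequality
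\[
  \E\Bigl\|\sum_k(Z_k''-\E Z_k'')\Bigr\|\le\E\Bigl\|\sum_k(\tilde Z_k-\E\tilde Z_k)\Bigr\|.
\]
Since $t_k<2\Lambda=\Lambda_0/\rho$, the vector $\tilde Z_k$ takes at most $1+2M\log_2(1/\rho)$ values $z$, each with $|z|_1\le2\Lambda$.

Let $Z_1^*,\ldots,Z_m^*$ be independent copies of $\tilde Z_1$, independent of everything else, and put $\Theta_k=\sum_{i<k}\tilde Z_i+\sum_{i>k}Z_i^*-m\E\tilde Z_1$. Then
\[
  \E\|\Theta_k+\tilde Z_k\|-\E\|\Theta_k+Z_k^*\|
  =\sum_z\cov\bigl\{\|\Theta_k+z\|-\|\Theta_k\|,\ \ind(\tilde Z_k=z)\bigr\}.
\]
Each covariance is at most $8\Lambda\alpha(q)$. The left-hand sides telescope. By \eqref{e:Lambda}, replacing all $\tilde Z_k$ by $Z_k^*$ therefore costs at most $KM^2\zeta\log(e/\rho)$.

The vectors $Z_k^*$ are independent, so we may symmetrize with independent signs $\eps_k$ \citep[Lemma~2.3.1]{VW96}. Each $Z_k^*$ has at most one nonzero coordinate. Given these vectors, the process $f\mapsto\sum_k\eps_k\sum_cZ_{k,c}^*f_c/\Psi_c$ is therefore sub-Gaussian for the $L^2(\nu)$ distance, where $\nu$ gives mass $\sum_k(Z_{k,c}^*/\Psi_c)^2$ to one point of $D_c$. Moreover $\|\Psi\|_{L^2(\nu)}^2=\sum_k|Z_k^*|_1^2$. Dudley's entropy bound \citep[Corollary~2.2.8]{VW96}, followed by \eqref{e:positive} and \eqref{e:Zvar}, yields
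\[
  \E\Bigl\|\sum_k(Z_k^*-\E Z_k^*)\Bigr\|\le KJ\,(m\E|\tilde Z_1|_1^2)^{1/2}\le KJ\,(16\,m\E S_1^2)^{1/2}\le KJ\sigma.
\]

\medskip\noindent\textit{3. Small block sums.}
Put $W_k=Z_k'-\E Z_k'$, so that $|W_k|_1\le2\Lambda_0$. Let $N_1,\ldots,N_m$ be independent centred Gaussian vectors with the covariance matrix of $W_1$, independent of the data. We compare the two sums by Lindeberg's method.

Let $\Phi(z)=\E\|z+M^{-2}\Gamma\|$, with $\Gamma$ a standard normal vector. Then $|\Phi(z)-\|z\||\le1/M$. As $\|\cdot\|$ is $1$-Lipschitz in each coordinate, the partial derivatives of $\Phi$ of orders one, two and three are bounded by $1$, $KM^2$ and $KM^4$. Now put $\Theta_k=\sum_{i<k}W_i+\sum_{i>k}N_i$. By Taylor's formula, $\E\Phi(\Theta_k+W_k)-\E\Phi(\Theta_k+N_k)$ differs from
\[
  \sum_c\cov\{\dot\Phi_c(\Theta_k),W_{k,c}\}+\frac12\sum_{c,c'}\cov\{\ddot\Phi_{cc'}(\Theta_k),W_{k,c}W_{k,c'}\}
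\]
by at most
\[
  KM^4\E(|W_k|_1^3+|N_k|_1^3)\le KM^6\sum_c\E(|W_{k,c}|^3+|N_{k,c}|^3)\le KM^6\Lambda_0\sum_c\E Z_{k,c}^2.
\]
By \eqref{e:ibr} and $\Lambda_0\le8$, the covariances add up to at most $KM^4\Lambda_0\alpha(q)$. Summing over $k$ and using \eqref{e:Zvar}, \eqref{e:Lambda} and $\sigma\le KM$, we find
\[
  \E\Bigl\|\sum_kW_k\Bigr\|\le\E\Bigl\|\sum_kN_k\Bigr\|+\frac2M+KM^9\zeta.
\]

Let $\Sigma$ be the covariance matrix of $\sum_kN_k$. As $\var(x^\top Z_1')\le\E(x^\top Z_1)^2$, we have $x^\top\Sigma x\le\sigma^2$ whenever $\max_c|x_c|\le1$. The little Grothendieck theorem \citep[Section~5]{Pisier12} states that, for a positive semidefinite matrix with this property, there is a probability vector $(\nu_c)$ such that
\[
  x^\top\Sigma x\le\frac\pi2\,\sigma^2\sum_c\nu_cx_c^2\qquad\text{for all }x.
\]
Apply Dudley's bound with the measure giving mass $\nu_c/\Psi_c^2$ to one point of $D_c$, under which $\Psi$ has norm one. This gives $\E\|\sum_kN_k\|\le KJ\sigma$ and completes the proof of \eqref{e:goal}.

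\subsection{Proof of Proposition~\ref{p:stute}}

Throughout, $n$ is large. Put
\[
  \delta=\frac1{120p},\qquad\eps_n=n^{-1/2+\delta},\qquad\eta_n=\frac{\lceil n^{1/2+\delta/4}\rceil}{n}.
\]
Let $\Xi_n$ be the supremum of $|\Gn(R)|$ over the rectangles having at least one side contained in $[0,2\eps_n]$ or in $[1-2\eps_n,1]$. For $u\in[0,1]$, put
\[
  \omega_j(u)=n^{-1/2}+\sup\bigl\{|\Gn(R)|:R\text{ a rectangle with $j$th side in }[u-\eta_n,u+\eta_n]\bigr\}.
\]

\begin{lemma}
\label{l:osc}
Under \eqref{e:W}:
\begin{itemize}
\item[(i)] the supremum of $|\Gn(R)|$ over all rectangles is $O_{\Pr}((\log n)^p)$;
\item[(ii)] $\int_0^1\omega_j^2(u)\,\diff u=O_{\Pr}(\eta_n(\log n)^{2p})$;
\item[(iii)] $\Xi_n=o_{\Pr}(1/\log n)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T=\{0,1/n,\ldots,1\}$. Up to a null set, every rectangle lies between two $T$-rectangles whose $C$-measures differ by at most $2p/n$. Thus (i) follows from \eqref{e:sandwich} and Lemma~\ref{l:dyadic} with the single interval $(0,1]$.

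For (ii), cut $(0,1]$ into consecutive left-open intervals $I$ of length $\eta_n$, the last one possibly shorter. These are unions of cells of $T$. By \eqref{e:sandwich}, $\omega_j(u)$ is at most $Kn^{-1/2}$ plus the sum of $\Omega_j(T,I)$ over the at most three intervals $I$ that meet $[u-\eta_n,u+\eta_n]$. Hence $\int_0^1\omega_j^2\le K/n+K\eta_n\sum_I\Omega_j(T,I)^2$, and Lemma~\ref{l:dyadic} applies.

For (iii), let $D$ be one of the $2p$ strips $\{y_j\le2\eps_n\}$ and $\{y_j\ge1-2\eps_n\}$. Splitting the second series in \eqref{e:sigma} at $r=n^{1/4}$ and using \eqref{e:W}, we get $\sigma(\ind_D)=o(1/\log n)$. Conditionally on $D$, every coordinate has a continuous law. Cut each axis into $k=\lceil n^{2\delta}\rceil$ intervals of equal conditional probability. By \eqref{e:sandwich}, the supremum of $|\Gn(R\cap D)|$ over all rectangles exceeds the maximum over the rectangles of this grid by at most $4pn^{1/2}\eps_n/k\le4pn^{-\delta}$. Apply Proposition~\ref{p:max} to the latter, with $\Psi=\ind_D$, $M=k^p$ and $\rho=2\eps_n$. Rectangles form a VC class, so that $J\le K$. Both $1/M$ and $M^9\rho^{1/3}\le Kn^{18p\delta+\delta/3-1/6}$ are bounded by negative powers of $n$, and (iii) follows. \qed
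\end{proof}

As in \citet{GdS12}, we split the integral into three parts. The cut points are $l_n=1/(n+1)$ and $k_n=2p\log(n+1)$. Write $\bu=e^{-s\bw}$.

\medskip\noindent\textit{1. The outer parts.}
If $s<l_n$, then $\hat C_n(\bu)=1$, while $1-C(\bu)$ and $1-u_j$ are at most $s$. Both $1-C_n(\bu)$ and $1-C_{n,j}(u_j)$ are at most $\sum_i\{1-C_{n,i}(e^{-s})\}$, whose mean is at most $ps$. Hence $\E\sup_\bw|R_n(e^{-s\bw})|\le Kn^{1/2}s$.

If $s>k_n$, put $z=e^{-s/(2p)}$. Then $C(\bu)\le\min_ju_j\le z^2$, so that $\hat C_n(\bu)=0$ and $C_n(\bu)\le\sum_jC_{n,j}(z)$. If $u_j\ge z$, then $\dot C_j(\bu)\le C(\bu)/u_j\le z$ by \eqref{e:Cdot}. If $u_j<z$, then $|\Gnj(u_j)|\le n^{1/2}\{C_{n,j}(z)+z\}$. Hence $\E\sup_\bw|R_n(e^{-s\bw})|\le Kn^{1/2}e^{-s/(2p)}$.

Integrating these bounds against $h$, we see that the two outer parts are $O_{\Pr}(n^{-1/2})$, uniformly in $\bw$.

\medskip\noindent\textit{2. A pointwise bound on $R_n$.}
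By Lemma~\ref{l:osc}(i), we may work on the event that $|\Gn(R)|\le n^{\delta/4}/4$ for all rectangles $R$. For $\bu\in(0,1]^p$, put
\[
  v_j^\pm=u_j-n^{-1/2}\Gnj(u_j)\pm2n^{-1/2}\omega_j(u_j),
\]
so that $|v_j^\pm-u_j|\le\eta_n$. If $v_j^\pm\in[0,1]$, then
\[
  C_{n,j}(v_j^\pm)=u_j\pm2n^{-1/2}\omega_j(u_j)+n^{-1/2}\{\Gnj(v_j^\pm)-\Gnj(u_j)\}.
\]
By the definition of $\omega_j$, this gives $C_{n,j}(v_j^-)\le u_j$ and $C_{n,j}(v_j^+)>u_j+1/n$. Therefore, with or without ties,
\begin{equation}
\label{e:impl}
  U_{i,j}\le v_j^-\quad\Longrightarrow\quad\hat U_{i,j}\le u_j\quad\Longrightarrow\quad U_{i,j}\le v_j^+.
\end{equation}
The points $v_j^\pm$ can leave $[0,1]$ only if $u_j$ is within $\eta_n$ of $0$ or $1$. In that case $|\Gnj(u_j)|\le\omega_j(u_j)$ and so $v_j^-\le u_j\le v_j^+$. We then replace a negative $v_j^-$ by $0$ and a value $v_j^+>1$ by $1$, which makes the corresponding implication in \eqref{e:impl} trivial. It follows that $\mathbb{C}_n(\bu)$ lies between the two values of
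\[
  \Gn(\bv)+n^{1/2}\{C(\bv)-C(\bu)\},\qquad\bv\in\{\bv^-,\bv^+\}.
\]

Changing one coordinate at a time gives $|\Gn(\bv)-\Gn(\bu)|\le\sum_j\omega_j(u_j)$. Call an index $j$ \emph{central} if $u_j\in[\eps_n,1-\eps_n]$. If $j$ is not central, then $|\Gnj(u_j)|$, $\omega_j(u_j)$ and $n^{1/2}|v_j-u_j|$ are all at most $K(\Xi_n+n^{-1/2})$. To go from $\bu$ to $\bv$, first move the central coordinates. They stay in $[\eps_n/2,1-\eps_n/2]$, so by (C2) and Taylor's formula, $C$ changes by
\[
  \sum_{j\text{ central}}\dot C_j(\bu)(v_j-u_j)+O(\eta_n^2/\eps_n),
\]
uniformly in $\bu$. Then move the other coordinates, using that $C$ is $1$-Lipschitz in each of them. Since $0\le\dot C_j\le1$ and $n^{1/2}\eta_n^2/\eps_n\le Kn^{-\delta/2}$, we arrive at
\begin{equation}
\label{e:Rn}
  |R_n(\bu)|\le K\Bigl\{\Xi_n+n^{-\delta/2}+\sum_{j=1}^p\omega_j(u_j)\,\ind(\eps_n\le u_j\le1-\eps_n)\Bigr\}.
\end{equation}

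\medskip\noindent\textit{3. The middle part.}
We have $\int_{l_n}^{k_n}h(s)\,\diff s\le K\log n$. By Lemma~\ref{l:osc}(iii), the first two terms in \eqref{e:Rn} contribute $o_{\Pr}(1)$. The $j$th term of the sum vanishes if $w_j=0$. Otherwise, use $h(s)\le k_n/s$ and substitute $u=e^{-sw_j}$, for which $\diff s/s=\diff u/(u\log u)$. The contribution of that term is at most
\[
  k_n\int_{\eps_n}^{1-\eps_n}\frac{\omega_j(u)}{u(1-u)}\,\diff u
  \le Kk_n\,\eps_n^{-1/2}\Bigl(\int_0^1\omega_j^2\Bigr)^{1/2}
  =O_{\Pr}\bigl(n^{-3\delta/8}(\log n)^{p+1}\bigr),
\]
by Lemma~\ref{l:osc}(ii). This bound does not depend on $\bw$, and the proposition follows.

\subsection{Proof of Theorem~\ref{t:main}}

\noindent\textit{1. Linearization.}
Put
\[
  B_n^{\Pk}=n^{1/2}(1/\hat A_n^{\Pk}-1/A),\qquad B_n^{\CFG}=-n^{1/2}(\log\hat A_n^{\CFG}-\log A),
\]
and let $h^{\Pk}(s)=1$ and $h^{\CFG}(s)=1/s$. Let $\mathcal{F}$ be the class of all functions $f_{\bw,j}$ with $\bw\in\simplex$ and $0\le j\le p$. Note that $\xi_\bw(\by)\ge s$ if and only if $\by\le e^{-s\bw}$. Hence every $f\in\mathcal{F}$ satisfies
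\begin{equation}
\label{e:layer}
  f(\by)-f(\by')=\int\{\ind(\by\le\bu)-\ind(\by'\le\bu)\}\,\mu_f(\diff\bu)
\end{equation}
for the following measure $\mu_f$. If $f=f_{\bw,0}$, it is the image of $h(s)\,\diff s$ under $s\mapsto e^{-s\bw}$. If $f=f_{\bw,j}$ with $w_j>0$, it is the image of $\dot C_j(e^{-s\bw})h(s)\,\diff s$ under $s\mapsto(1,\ldots,e^{-sw_j},\ldots,1)$. For the zero function it is zero.

The integrand in \eqref{e:layer} has constant sign along the curve that carries $\mu_f$, so Fubini's theorem applies. It gives $\Gn f=\int\Gn(\bu)\,\mu_f(\diff\bu)$, as well as the identity $B_n(\bw)=\int_0^\infty\mathbb{C}_n(e^{-s\bw})h(s)\,\diff s$ of \citet[Lemma~3.1]{GS09}. By \eqref{e:stute} and Proposition~\ref{p:stute},
\begin{equation}
\label{e:lin}
  \sup_{\bw\in\simplex}|B_n(\bw)-\Gn\varphi_\bw|=o_{\Pr}(1).
\end{equation}
So far we have used \eqref{e:W} only.

\medskip\noindent\textit{2. Envelope and entropy.}
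Let $\lambda(u)=\log\{u/(1-u)\}$, $\tau(\by)=\max_j|\lambda(y_j)|$ and $\Psi_0=1+\tau$. Since $\Pr\{\tau(\bm{U}_0)\ge t\}\le2pe^{-t}$, we have $Q_{\Psi_0}(t)\le1+\log(2p/t)$. Separating the indices with $\alpha(r)\le r^{-2}$ from the others, we deduce from \eqref{e:M} that
\begin{equation}
\label{e:DMR}
  \sum_{r\ge0}\int_0^{\alpha(r)}Q_{\Psi_0}^2(t)\,\diff t<\infty.
\end{equation}
By \eqref{e:sigma} and dominated convergence,
\begin{equation}
\label{e:tail}
  \sigma_L:=\sigma\bigl(\Psi_0\ind(\tau\ge2^L)\bigr)\to0,\qquad L\to\infty.
\end{equation}

Recall that $x_j=-\log y_j$. Let $\mathcal{H}$ consist of the functions
\[
  \xi_\bw,\qquad\log\xi_\bw,\qquad x_j\wedge t,\qquad\ind(t\le x_j),\qquad\log(x_j\wedge t)-\log(1\wedge t),
\]
for $\bw\in\simplex$, $1\le j\le p$ and $t\in(0,\infty]$. As $e^{-\Psi_0}\le x_j\le\Psi_0$, this class has envelope $K\Psi_0$. Apart from the indicators, which are nested, its members are minima of at most $p$ functions from a fixed finite-dimensional vector space. So $\mathcal{H}$ is a finite union of VC-subgraph classes \citep[Lemmas~2.6.15 and~2.6.18]{VW96}, and $J(\mathcal{H},K\Psi_0)<\infty$.

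For $w_j>0$, put $\theta=A(\bw)/w_j-1\ge0$. Let $V$ be exponential with rate $\theta$, with $V=\infty$ if $\theta=0$. By \eqref{e:Cdot},
\begin{align}
\label{e:mixP}
  f^{\Pk}_{\bw,j}(\by)&=\frac{\dot\ell_j(\bw)}{w_j}\int_0^{x_j}e^{-\theta t}\,\diff t=\frac{\dot\ell_j(\bw)}{A(\bw)}\,\E\{x_j\wedge V+\ind(V\le x_j)\},\\
\label{e:mixC}
  f^{\CFG}_{\bw,j}(\by)&=\dot\ell_j(\bw)\int_1^{x_j}e^{-\theta t}\,\frac{\diff t}t=\dot\ell_j(\bw)\,\E\{\log(x_j\wedge V)-\log(1\wedge V)\}.
\end{align}
Thus every $f\in\mathcal{F}$ is a mixture of members of $\mathcal{H}$ with total weight at most $2p$. In particular, $|\varphi_\bw|\le K\Psi_0$.

\citet[Theorem~1]{DMR94} prove that if $\sum_r\int_0^{\alpha(r)}Q_g^2<\infty$, then $\Gn g$ is asymptotically centred normal with variance $\sum_{r\in\mathbb{Z}}\cov\{g(\bm{U}_0),g(\bm{U}_r)\}$. By \eqref{e:DMR} and the Cram\'er--Wold device, the finite-dimensional distributions of $\bw\mapsto\Gn\varphi_\bw$ converge to centred normal laws with covariance \eqref{e:cov}. That series converges absolutely by \eqref{e:ibr}. It remains to prove tightness.

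\medskip\noindent\textit{3. Discretization.}
For integers $l\ge1$, put
\begin{align*}
  T_l&=\{u\in(0,1):\lambda(u)\in2^{-5l}\mathbb{Z}\cap[-2^l,2^l]\},\\
  D_l&=\{\by\in(0,1)^p:-2^l<\lambda(y_j)\le2^l\text{ for all }j\}.
\end{align*}
The grids are nested, and $T_l$ has $2^{6l+1}$ cells. For $\by\in D_l$, obtain $\pi_l(\by)$ by rounding each coordinate up to $T_l$. We claim that
\begin{equation}
\label{e:link}
  \E\sup_{f\in\mathcal{F}}\bigl|\Gn\{(f\circ\pi_{l+1}-f\circ\pi_l)\ind_{D_l}\}\bigr|\le Kl^p2^{-l}.
\end{equation}

Since $\pi_{l+1}\le\pi_l$ on $D_l$, formula \eqref{e:layer} shows that the function in braces is the $\mu_f$-integral of the indicator of
\[
  \{\by\in D_l:\pi_{l+1}(\by)\le\bu,\ \pi_l(\by)\not\le\bu\}.
\]
Split this set according to the first index $j$ at which $\pi_l(\by)$ exceeds $\bu$. Each piece is a $T_{l+1}$-rectangle. The $j$th piece is empty unless $\min_iu_i>\min T_l$ and $u_j$ belongs to a cell $I$ of $T_l$, and then its $j$th side is contained in $I$. Moreover,
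\begin{equation}
\label{e:mass}
  \mu_f\bigl(\{\bu:\min\nolimits_iu_i>\min T_l,\ u_j\in I\}\bigr)\le K2^l\,2^{-5l}.
\end{equation}
Indeed, $|\diff\lambda(e^{-sw_j})/\diff s|\ge1/s$ if $w_j>0$, so that $\{s:e^{-sw_j}\in I\}$ has measure at most $2^{-5l}$ under $\diff s/s$. It thus suffices to bound the density defining $\mu_f$ by $K2^l/s$ on the relevant range. Note that $\min T_l\ge\exp(-2^{l+1})$.
\begin{itemize}
\item For the CFG estimator the density is at most $1/s$.
\item For $f^{\Pk}_{\bw,0}$ the density is one, and $s\le p\,2^{l+1}$.
\item For $f^{\Pk}_{\bw,j}$ we have $sw_j\le2^{l+1}$. With $t=s\{A(\bw)-w_j\}$ and $A\ge1/p$, we get $s\,\dot C_j(e^{-s\bw})\le p(sw_j+t)e^{-t}\le p(2^{l+1}+1)$.
\end{itemize}
This proves \eqref{e:mass}. The supremum in \eqref{e:link} is therefore at most
\[
  K2^{-4l}\sum_j\sum_I\Omega_j(T_{l+1},I)\le K2^{-l}\sum_j\Bigl\{\sum_I\Omega_j(T_{l+1},I)^2\Bigr\}^{1/2},
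\]
where $I$ runs over the cells of $T_l$. Lemma~\ref{l:dyadic} now gives \eqref{e:link}.

Fix $L\ge1$. For $\by\in(0,1)^p$, put $\kappa(\by)=\pi_l(\by)$, where $l$ is the smallest integer $l\ge L$ with $\by\in D_l$. Every $f\in\mathcal{F}$ is continuous and nonincreasing, so that
\[
  f-f\circ\kappa=\sum_{l\ge L}(f\circ\pi_{l+1}-f\circ\pi_l)\ind_{D_l},
\]
a series with nonnegative terms. We may thus apply $\Gn$ term by term. By \eqref{e:link},
\begin{equation}
\label{e:fine}
  \E\sup_{f\in\mathcal{F}}|\Gn(f-f\circ\kappa)|\le KL^p2^{-L}.
\end{equation}

\medskip\noindent\textit{4. The tails.}
We show that
\begin{equation}
\label{e:coarse}
  \limsup_{n\to\infty}\E\sup_{f\in\mathcal{F}}|\Gn\{(f\circ\kappa)\ind_{D_L^c}\}|\le K\sigma_L,
\end{equation}
with $K$ not depending on $L$. By \eqref{e:mixP}--\eqref{e:mixC}, we may replace $\mathcal{F}$ by $\mathcal{H}$. Define integers $L_1$ and $L_2$ by
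\[
  (\log n)^{1/(64p)}\le2^{L_1}<2(\log n)^{1/(64p)},\qquad\log n\le2^{L_2}<2\log n.
\]
For large $n$ we have $L<L_1<L_2$. Split $D_L^c$ into $D_{L_1}\setminus D_L$, $D_{L_2}\setminus D_{L_1}$ and $D_{L_2}^c$. If $D$ is one of these sets, the class $\{(g\circ\kappa)\ind_D:g\in\mathcal{H}\}$ has the envelope $\Psi=K(\Psi_0\circ\kappa)\ind_D$. Since $\Psi_0\circ\kappa\le2\Psi_0$, we have $\sigma(\Psi)\le K\sigma_L$. The entropy integral of the class is at most that of $\mathcal{H}$, as is seen by taking image measures under $\kappa$.

On $D_l$, for $l\ge L$, the map $\kappa$ is constant on each of the $2^{(6l+1)p}$ products of cells of $T_l$, and $\Psi\le K2^l$. So Proposition~\ref{p:max} applies to the first two sets.
\begin{itemize}
\item On $D_{L_1}\setminus D_L$, take $M=2^{7pL_1}$ and $\rho=1$. Then $M\to\infty$ and $M^9/\log n\le K(\log n)^{-1/64}\to0$.
\item On $D_{L_2}\setminus D_{L_1}$, take $M=2^{7pL_2}$ and $\rho=2p\exp(-2^{L_1})$. Then $M$ grows like a power of $\log n$, while $\rho\ge1/n$ decreases faster than any power of $\log n$. Hence $M^9\rho^{1/3}\to0$.
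\item On $D_{L_2}^c$, the expected supremum is at most $2n^{1/2}\E\Psi(\bm{U}_0)\le Kn^{-1/2}\log n$.
\end{itemize}
This proves \eqref{e:coarse}.

\medskip\noindent\textit{5. Conclusion.}
By \eqref{e:tail}, \eqref{e:fine} and \eqref{e:coarse},
\[
  \lim_{L\to\infty}\limsup_{n\to\infty}\E\sup_{\bw\in\simplex}\bigl|\Gn\varphi_\bw-\Gn\{(\varphi_\bw\circ\pi_L)\ind_{D_L}\}\bigr|=0.
\]
For fixed $L$, the approximating process is a finite sum $\sum_Rc_R(\bw)\,\Gn(R)$. The functions $c_R$ are bounded and do not depend on $n$, and $\E\Gn(R)^2\le\sigma(1)^2$. Partitioning $\simplex$ into finitely many sets on which all $c_R$ are nearly constant, we see from \citet[Theorem~1.5.6]{VW96} that $\bw\mapsto\Gn\varphi_\bw$ is asymptotically tight.

With Step~2 and \eqref{e:lin}, it follows that $B_n\dto\mathbb{B}$ in $\ell^\infty(\simplex)$. The paths of $B_n$ lie in the closed subspace $\mathcal{C}(\simplex)$. Hence so do those of $\mathbb{B}$, and the convergence holds in that space. Finally,
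\[
  \hat A_n^{\Pk}=\frac{A}{1+n^{-1/2}AB_n^{\Pk}},\qquad\hat A_n^{\CFG}=A\exp(-n^{-1/2}B_n^{\CFG}).
\]
As $\sup_\bw|B_n(\bw)|=O_{\Pr}(1)$, a first-order expansion completes the proof.

\subsection{Proof of Theorem~\ref{t:opt}}

Fix $\bw=(1/2,1/2,0,\ldots,0)$ and write $\varphi=\varphi_\bw$ for the chosen estimator.

\medskip\noindent\textit{1. The upper tail of $\varphi$.}
Put $\vartheta=2A(\bw)\in[1,2]$. If $\vartheta$ were equal to $1$, the first two coordinates of $\bm{U}_0$ would be equal almost surely, contradicting (C1). So in \eqref{e:mixP}--\eqref{e:mixC} we have $\theta=\vartheta-1>0$ for $j=1,2$. By Euler's identity, $\dot\ell_1(\bw)+\dot\ell_2(\bw)=\vartheta$. We claim that there are $c>0$ and $m_0\ge2$ such that
\begin{equation}
\label{e:Sm}
  C(S_m)\ge2^{-m/2}\quad\text{for all }m\ge m_0,\qquad\text{where }S_m=\{\varphi>cm\}.
\end{equation}

For the Pickands estimator, $\varphi-\xi_\bw$ is bounded by \eqref{e:mixP}, and $\xi_\bw(\bm{U}_0)$ is exponential. This gives \eqref{e:Sm}.

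For the CFG estimator, fix $b\in(0,1)$ and consider the set on which both $x_1$ and $x_2$ lie in $[bz,z]$. On this set, as $z\to0$, formula \eqref{e:mixC} gives
\[
  \varphi=\log z-\vartheta\log z+O(1)=(\vartheta-1)\log(1/z)+O(1).
\]
The $C$-measure of the set is at least
\[
  1-2e^{-z}+e^{-\vartheta z}-2bz=(2-\vartheta-2b)z+O(z^2).
\]
If $\vartheta<2$, choose $b=(2-\vartheta)/4$. If $\vartheta=2$, the first two coordinates are independent by convexity of $A$, and we choose $b=1/2$. In both cases the measure exceeds $z^3$ for small $z$. Taking $z=2^{-m/6}$ gives \eqref{e:Sm}.

Let $t_0$ be a median of $\varphi$ under $C$ and put $S=\{\varphi\le t_0\}$. Enlarge $m_0$ so that $cm_0\ge2t_0$. Then, for $m\ge m_0$, the values of $\varphi$ on $S_m$ exceed those on $S$ by at least $cm/2$.

\medskip\noindent\textit{2. Choice of weights.}
We may replace $a_r$ by $\min(a_r,1/r)$. The series remains divergent: if $a_r>1/r$ for infinitely many $r$, then for each such $r$ the new terms with index in $(r/2,r]$ add up to at least $1/2$.

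Put $b_m=2^m(a_{2^m}-a_{2^{m+1}})\in[0,1]$. For $2^m\le r<2^{m+1}$ we have $a_r\le\sum_{k\ge m}2^{-k}b_k$. Hence $\sum_ra_r(\log r)^2\le K\sum_mm^2b_m$, and the latter series diverges. Let $s_i$ be the sum of its terms over $2^i\le m<2^{i+1}$. Choose $s_i'\in[0,s_i]$ with $s_i'\to0$ and $\sum_is_i'=\infty$. For $m\ge m_0$ and $2^i\le m<2^{i+1}$, put $\rho_m=(s_i'/s_i)\,2^{-m}b_m/10$, with $0/0=0$. Then $\rho_m\le2^{-m}/10$ and
\begin{equation}
\label{e:rho}
  \sum_{m:\,2^m>r}\rho_m\le\frac{a_r}{10},\qquad
  \sum_{m\ge k}2^m\rho_m=o(k^{-2}),\qquad
  \sum_mm^22^m\rho_m=\infty.
\end{equation}

\medskip\noindent\textit{3. Construction of the sequence.}
All random choices in this step are independent. For every $s\in\mathbb{Z}$ and $m\ge m_0$, declare the interval $\{s,\ldots,s+2^m-1\}$ to be a \emph{run} with probability $2^{-m}\rho_m$. Give it a fair random sign. Attach to each of its time points two vectors, drawn from $C(\,\cdot\mid S_m)$ and from $C(\,\cdot\mid S)$. At all of its time points, the run proposes the first vector if its sign is positive and the second one otherwise.

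Almost surely, each time $i$ lies in finitely many runs. If there is a unique longest one among them, let $\bm{X}_i$ be the vector it proposes at time $i$. Otherwise draw $\bm{X}_i$ from a law $\nu_0$, chosen as follows. Let $\rho_m'\le\rho_m$ be the probability that there is a unique longest run and that its length is $2^m$. Put $\nu_m=\{C(\,\cdot\mid S_m)+C(\,\cdot\mid S)\}/2$. By \eqref{e:Sm}, $\nu_m\le2^{m/2}C$ as measures, and so $\sum_m\rho_m'\nu_m\le C$. Define $\nu_0$ by
\[
  \Bigl(1-\sum_m\rho_m'\Bigr)\nu_0=C-\sum_m\rho_m'\nu_m.
\]
The sequence $\bm{X}_i=\bm{U}_i$ is then strictly stationary with marginal law $C$.

Fix $r\ge1$ and rebuild the sequence after deleting all runs that contain both $0$ and $r$. In the new sequence, the variables up to time $0$ and those from time $r$ onwards depend on disjoint sets of random choices, and so are independent. The two sequences coincide except with probability at most $\sum_{2^m>r}\rho_m$. Comparing the joint laws and the two marginal laws, we get
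\[
  \beta(r)\le3\sum_{2^m>r}\rho_m\le a_r,\qquad
  \sum_{r>n}\beta(r)\le3\sum_{2^m>n}2^m\rho_m=o\bigl((\log n)^{-2}\bigr),
\]
by \eqref{e:rho}. Thus \eqref{e:W} holds, and with it the linearization \eqref{e:lin}.

\medskip\noindent\textit{4. Divergence of the linear term.}
Call a run \emph{clean} if it meets no other run of at least the same length. A clean run determines $\bm{X}_i$ at all of its time points. Given that an interval of length $2^m$ is a run, it fails to be clean with probability at most
\[
  \sum_{m'\ge m}(2^m+2^{m'})2^{-m'}\rho_{m'}\le1/2.
\]
Fix a large integer $k$. Let $\mathcal{R}_n$ be the set of clean runs of length at most $2^k$ contained in $\{1,\ldots,n\}$. Condition on all random choices except the signs $\eps_R$ of the runs $R\in\mathcal{R}_n$. Then
\[
  \Gn\varphi=G_n+n^{-1/2}\sum_{R\in\mathcal{R}_n}\eps_Rd_R,
\]
where $G_n$ and the $d_R$ are fixed by the conditioning. Here $d_R$ is half the difference between the sums of $\varphi$ over the two sets of vectors attached to $R$. By Step~1, $d_R\ge cm2^m/4$ if $R$ has length $2^m$.

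Since $|\varphi|\le K\Psi_0$, all moments of $d_R$ are finite. By the ergodic theorem, almost surely, $\sum_Rd_R^3=O(n)$ and $n^{-1}\sum_Rd_R^2$ converges to a finite constant
\[
  v_k\ge\sum_{m=m_0}^k\frac{2^{-m}\rho_m}{2}\Bigl(\frac{cm2^m}4\Bigr)^2=\frac{c^2}{32}\sum_{m=m_0}^km^22^m\rho_m.
\]
By Lyapunov's theorem, the conditional distribution function of $n^{-1/2}\sum_R\eps_Rd_R$ converges uniformly to that of $N(0,v_k)$, almost surely. Whatever the value of $G_n$, it follows that for every $x>0$,
\[
  \limsup_{n\to\infty}\Pr(|\Gn\varphi|\le x)\le2x\,(2\pi v_k)^{-1/2}.
\]
By \eqref{e:rho}, $v_k\to\infty$ as $k\to\infty$. Hence $|\Gn\varphi|\to\infty$ in probability, and by \eqref{e:lin} the same is true of $|B_n(\bw)|$. For fixed $x$ and large $n$, the inequality $n^{1/2}|\hat A_n(\bw)-A(\bw)|\le x$ implies $|B_n(\bw)|\le2p^2x$. Its probability therefore tends to zero, which proves the theorem.

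\end{document}
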